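\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Exponential Depth of No-False-Positive Unfolding Networks for Massive Connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolded proximal networks are widely used for joint activity detection and channel estimation (JADCE) in grant-free random access.
Their standard guarantee states that no layer ever reports an inactive device and that the error decays at a linear rate.
Its known proofs require the number $s$ of active devices to be $O(\sqrt L)$, where $L$ is the signature length.
We determine what happens beyond this range.
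For every signature matrix with $N\ge 2L$ devices and every choice of weights, a network without false positives needs $\exp(\Omega(s/\log^3L))$ layers as soon as $s\ge C\sqrt L$, even to be sure of finding one active device.
The required depth therefore jumps from logarithmic to nearly exponential in $s$ within a constant factor of $\sqrt L$, and networks with tied weights fail at every depth.
For Gaussian and binary signatures we prove more: below depth $e^{\Omega(s)}$, the network outputs zero on almost all inputs.
Conversely, we construct weight-coupled networks with the minimax concave penalty (MCP) that have no false positives and converge linearly whenever the signals are identifiable.
For well-conditioned signatures their depth is $N^{O(s)}$, so the lower bound is tight up to logarithmic factors in the exponent.
The main tool is a new theorem on sparse points in convex sets.
\end{abstract}

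\section{Introduction}
Internet of Things (IoT) networks connect very many devices, of which few transmit at any given time.
In grant-free random access, an active device sends a signature sequence without being scheduled.
The base station (BS) must then infer from the superposition which devices are active and what their channels are.
This task, joint activity detection and channel estimation (JADCE), is a sparse recovery problem \cite{liu2018}.
Its basic design question is how many active devices a given signature length can support.

Deep unfolding addresses this task by turning the iterations of a proximal algorithm into trainable layers, following the learned iterative shrinkage thresholding algorithm (LISTA) of \cite{gregor}.
The authors in \cite{chen2018} proved that LISTA can converge linearly, and the authors in \cite{alista} showed that one analytic weight matrix suffices for this.
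Non-convex penalties were treated in \cite{yang} and group sparsity in \cite{shi}.
The authors in \cite{zou}, which is our starting point, proposed three JADCE networks based on the minimax concave penalty (MCP).
They proved that the weight-coupled one has \emph{no false positives} and converges linearly.
Momentum and a sharper rate were added in \cite{zou2}.

These analyses follow a common plan.
The thresholds keep every iterate inside the true support, and the error is then contracted on that support.
The contraction needs $s=O(1/\phi)$, where $s$ is the sparsity and $\phi$ is a generalized coherence.
For instance, the proof in \cite{zou} uses $\phi(s\sqrt M+s-1)<1$ with $M$ antennas, and \cite{zou2} assumes $\phi(2s-1)<1$.
With $N\ge2L$ signatures of length $L$, the Welch bound gives $\phi\ge(2L)^{-1/2}$.
The guarantees thus stop at $s=O(\sqrt L)$, although signals can be identifiable up to $s=L/2$.
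Since a trained network has a free weight matrix in every layer, one may hope that better weights or better signatures remove this restriction.

Existing converse results do not decide the matter.
The lower bound in \cite{alista} rules out superlinear convergence for a class of soft-thresholding networks, but does not limit $s$.
The author in \cite{rauhut} showed that orthogonal matching pursuit selects a wrong index for some signal when it is given fewer than about $s^{3/2}$ random Fourier measurements; see also \cite{davenport}.
This concerns one selection rule and one ensemble.
The quadratic lower bound for deterministic point queries (see \cite{nelson}) holds for all matrices, but concerns inputs that are not sparse.
Exponential lower bounds for linear decision lists are known for particular Boolean functions \cite{ldl}.

In this paper, we determine the depth needed for the guarantee of \cite{zou}, up to logarithmic factors in the exponent.
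Our main result is that $s\ge C\sqrt L$ forces depth $\exp(\Omega(s/\log^3L))$, for all signature matrices and all weights.
It follows from a statement in convex geometry: if the measurement space is covered by convex sets, each of which names a device that is certainly active, then this many sets are needed.
For random signatures, we remove the logarithms and show that the failure affects almost all inputs.
Finally, we show that the weight-coupled MCP network of \cite{zou} does reach the identifiability limit without false positives, if exponential depth is allowed.
We are not aware of an earlier superpolynomial depth lower bound for these networks.

\section{System Model and Problem Formulation}
\subsection{System Model}
A BS with $M$ antennas observes
\begin{equation}
\bm Y=\bm S\bm X^*+\bm Z,
\end{equation}
where $\bm S\in\R^{L\times N}$ is the known signature matrix, with columns $\bm S_j$, and $\bm Z$ is noise.
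Row $j$ of $\bm X^*\in\R^{N\times M}$ is the channel of device $j$ if that device is active, and zero otherwise.
As in \cite{zou}, a complex model is written in this form by stacking real and imaginary parts, and sparsity is counted in real rows.
We allow any real $\bm S$.

We write $\supp\bm X$ for the set of nonzero rows of $\bm X$.
The signal class $\mathcal X(\mu_x,s,\epsilon)$ of \cite{zou} consists of all pairs $(\bm X^*,\bm Z)$ with
\begin{equation}
|\supp\bm X^*|\le s,\quad \max_j\|\bm X^*_{j,:}\|_2\le\mu_x,\quad \|\bm Z\|_F\le\epsilon .
\end{equation}
Throughout, $1\le s\le L$ and $\mu_x>0$.
The number of nonzero entries of $\bm x$ is $\|\bm x\|_0$, and $\bm x$ is $s$-sparse if $\|\bm x\|_0\le s$.
We write $[n]=\{1,\dots,n\}$ and $\bm e_i$ for a standard basis vector.
The letters $c,C$, with or without subscripts, denote positive absolute constants.

\subsection{Problem Formulation}
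The network LPOM-GS of \cite{zou} starts from $\bm X^0=\bm 0$ and computes
\begin{equation}\label{net}
\bm X^{k+1}=P_{\theta_k,\eta_k}\big(\bm W^k\bm X^k+\bm B^k\bm Y\big).
\end{equation}
Here $\theta_k,\eta_k>0$, $2\theta_k\eta_k<1$, and the MCP activation acts entrywise by
\begin{equation}
P_{\theta,\eta}(u)=\begin{cases}
0,&|u|\le\theta,\\
\frac{u-\theta\operatorname{sign}(u)}{1-2\theta\eta},&\theta<|u|\le\frac1{2\eta},\\
u,&|u|>\frac1{2\eta}.
\end{cases}
\end{equation}
The weight-coupled variant LPOMCP-GS has $\bm W^k=\bm I-\bm B^k\bm S$.
The variant ALPOM-GS also ties the weights, $\bm B^k=\gamma_k\bm B$.

Our lower bounds use only one feature of (\ref{net}).

\textbf{Definition 1}
A recursion with $\bm X^0=\bm 0$ is a \emph{thresholding network} if there are fixed $\bm b_i^k\in\R^L$ and $\theta_i^k>0$ with the following property.
If $\bm Y=[\bm y,\bm 0,\dots,\bm 0]$ and $\bm X^0=\dots=\bm X^k=\bm 0$, then
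\begin{equation}\label{fire}
i\in\supp\bm X^{k+1}\iff|\ip{\bm b_i^k}{\bm y}|>\theta_i^k .
\end{equation}

The three networks above are of this type.
So are their versions with soft or hard thresholding, row-wise activations, momentum, or skip connections between iterates.
The weights may be arbitrarily large and may depend on $\bm S$ in any way.
Nothing is assumed about the computation after the first nonzero iterate.

\textbf{Definition 2}
A network has \emph{no false positives} on a class if $\supp\bm X^k\subseteq\supp\bm X^*$ for all layers and all inputs in the class.
A $K$-layer network is \emph{admissible} if it has no false positives on $\mathcal X(\mu_x,s,0)$ and $\|\bm X^K-\bm X^*\|_F<\mu_x$ for all inputs in that class.

The accuracy requirement is weak.
We use it only to ensure that the output is nonzero when some entry of $\bm X^*$ has the full magnitude $\mu_x$.
Since $\mathcal X(\mu_x,s,0)\subseteq\mathcal X(\mu_x,s,\epsilon)$, lower bounds for admissible networks also apply with noise.
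Our problem is to find the least depth of an admissible network.

\section{Depth Limits of Unfolding Structures}
This section states two lower bounds and a construction that nearly matches them.
The proofs are in the Appendix.

\subsection{Depth Limit I: Arbitrary Signatures}

\textbf{Theorem 1}
Let $N\ge2L$ and $s\ge C\sqrt L$.
For every $\bm S\in\R^{L\times N}$ and every $M$, an admissible thresholding network has depth
\begin{equation}
K\ge\exp\left(\frac{c\,s}{\log^3(2L)}\right).
\end{equation}
If $\bm b_i^k=\gamma_k\bm b_i$ and $\theta_i^k=\theta_k$, as in ALPOM-GS, then the network is not admissible at any depth.
The latter holds even if $\gamma_k$ and $\theta_k$ depend on the input.

Theorem 1 shows that neither training nor signature design can extend the guarantee of \cite{zou} beyond order $\sqrt L$ at a practical depth.
It is a consequence of the following result, which does not refer to networks.

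\textbf{Theorem 2}
Let $\bm S\in\R^{L\times N}$ with $N\ge2L$.
Let convex sets $\Gamma_1,\dots,\Gamma_Q$ cover $\R^L$ and carry labels $i_1,\dots,i_Q\in[N]$.
Suppose that every nonzero $s$-sparse $\bm x$ satisfies
\begin{equation}\label{cert}
\bm S\bm x\in\Gamma_a\ \Longrightarrow\ x_{i_a}\ne0 .
\end{equation}
Then
\begin{equation}\label{cover}
s\le C_0\big(\sqrt L+\log^3(2L)\log Q\big).
\end{equation}

The two terms in (\ref{cover}) are added, and this is why the transition is abrupt.
Raising $Q$ from polynomial size to $\exp(\sqrt L/\log^3L)$ changes the bound on $s$ only by a constant factor.
Theorem 2 also applies to any linear decision tree with $Q$ leaves that names one active device.

The proof finds a set $\Gamma_a$ of probability at least $1/Q$ under a heavy-tailed product law on signals.
The labelled coordinate is removed by adding a dense vector from the kernel of $\bm S$.
The main step restores sparsity without leaving $\Gamma_a$.

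\subsection{Depth Limit II: Random Signatures}
For $\kappa\ge1$, we call $\bm S$ \emph{$\kappa$-spread} if every nonzero $\bm w$ in its row space has at least $N/\kappa$ entries with $|w_j|\ge\|\bm w\|_\infty/(\kappa\sqrt L)$.

\textbf{Theorem 3}
Let $\bm S$ be $\kappa$-spread and $16\kappa^2\sqrt L\le s\le N/(2\kappa)$.
Consider a $K$-layer thresholding network with no false positives on $\mathcal X(\mu_x,s,0)$.
Let $\bm X^*=[\bm x,\bm 0,\dots,\bm 0]$ and $\bm Z=\bm 0$, where $\bm x$ has a uniformly random support of size $s$ and magnitudes at most $\mu_x$.
Given the support and magnitudes, let its signs be independent and uniform.
Then
\begin{equation}\label{silent}
\PP\big(\bm X^k\ne\bm 0\text{ for some }k\le K\big)\le8Ks\,e^{-s/(32\kappa^2)} .
\end{equation}
If $N\ge2L$ and $\bm S$ has independent standard Gaussian or uniform $\pm1$ entries, then $\bm S$ is $\kappa$-spread for an absolute constant $\kappa$, with probability at least $1-2e^{-cN}-Ne^{-L/2}$.

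Thus a network that excludes false positives in the worst case, and has depth $e^{o(s)}$, detects nothing on a typical input.
The networks (\ref{net}) process each antenna separately.
For them, (\ref{silent}) holds with an extra factor $M$ when every column of $\bm X^*$ is distributed as in the theorem.

\subsection{Achievability: LPOMCP-GS}
We scale $\bm S$ so that its columns have norm at most $1$, and set
\begin{equation}
\alpha=\min\{\|\bm S\bm v\|_2:\ \|\bm v\|_2=1,\ \|\bm v\|_0\le2s\}.
\end{equation}
If $\alpha=0$, two distinct signals in $\mathcal X(\mu_x,s,0)$ produce the same observation, and no method recovers both.

\textbf{Theorem 4}
Let $s\le N$, $\alpha>0$ and $\epsilon\ge0$.
There are parameters $\{\bm B^k,\theta_k,\eta_k\}_{k\ge0}$ for which LPOMCP-GS has no false positives on $\mathcal X(\mu_x,s,\epsilon)$ and satisfies, on this class and for all $k$,
\begin{equation}\label{rate}
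\|\bm X^k-\bm X^*\|_F\le\sqrt M\left(\frac{6s\mu_x}{\alpha}e^{-k/K_0}+\frac{300s^2}{\alpha^3}\epsilon\right),
\end{equation}
where $K_0\le(2N/\alpha)^{Cs}$.

Hence the two properties proved in \cite{zou} are attainable exactly when every $2s$ columns of $\bm S$ are independent, with no coherence condition.
What is lost beyond $\sqrt L$ is the speed of the linear convergence.

\section{Comparison Results}
We compare the bounds with two standard upper bounds, whose short proofs we recall.
Both use LPOMCP-GS with $\bm B^k=\bm S^T$, no noise, and one column $\bm x^*$.
The input to the activation is $\bm x^*+\bm g$, where $\bm g=(\bm S^T\bm S-\bm I)(\bm x^*-\bm x^k)$.
The activation moves each entry by at most $\theta_k$.

Firstly, the threshold $\sqrt L$ in Theorem 1 has the right order.
Suppose that $\bm S$ has unit columns and coherence at most $1/(4s)$.
Following \cite{chen2018,zou}, put $E_k=2^{-k}\mu_x$ and $\theta_k=E_k/4$.
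If $\bm x^k$ has no false positives and $\|\bm x^k-\bm x^*\|_\infty\le E_k$, then $\|\bm g\|_\infty\le\theta_k$.
Both properties therefore pass to layer $k+1$.
For a prime $p$ and $0<r<p$, there are $p^2\times p^{r+1}$ matrices with coherence at most $r/p$ \cite{devore}.
So depth $O(\log(2s))$ suffices for $s\le\sqrt L/(4r)$.

Secondly, the exponential cost comes entirely from forbidding false positives.
Suppose that $\bm S$ has restricted isometry constant $\delta_{4s}\le1/5$.
As in homotopy methods \cite{zhang}, put $E_k=2^{-k}\sqrt s\mu_x$ and $\theta_k=E_k/(5\sqrt s)$.
If $\bm x^k$ has at most $s$ false positives and $\|\bm x^k-\bm x^*\|_2\le E_k$, then any $2s$ entries of $\bm g$ have norm at most $E_k/5$.
So $\bm x^{k+1}$ has fewer than $s$ false positives, and its error is at most $E_k/5+\sqrt{2s}\,\theta_k\le E_{k+1}$.

Finally, let $\bm S$ be a normalized Gaussian matrix with $2L\le N\le L^{O(1)}$, and let $C\sqrt L\le s\le cL/\log(eN/L)$.
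With high probability, $\delta_{4s}\le1/5$ \cite{foucart} and $\bm S$ is spread.
The same architecture then recovers all signals to error below $\mu_x$ in $O(\log s)$ layers if false positives are allowed.
If they are forbidden, the least depth lies between $e^{\Omega(s)}$ and $N^{O(s)}$.

\section{Conclusions}
We studied the depth of unfolded networks that never report an inactive device.
With suitable signatures, logarithmic depth suffices for $s\le c\sqrt L$.
For $s\ge C\sqrt L$, depth $\exp(\Omega(s/\log^3L))$ is necessary for all signatures, while weight-coupled MCP networks of exponential depth reach the identifiability limit.
A uniform guarantee at practical depth beyond $\sqrt L$ must therefore allow false positives, restrict the signal class, or use computation outside Definition 1.
We did not optimize the constants, so the results describe scaling and make no claim at a particular small system size.
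It remains open whether the logarithms in Theorem 1 can be removed, and whether Theorem 4 holds with soft thresholding in place of MCP.

\section*{Appendix}

\subsection{Proof of Theorem 1}
We apply Theorem 2 to the first $2L$ columns of $\bm S$.
List the $Q=4LK$ vectors $\pm\bm b_i^k/\theta_i^k$, with $i\in[2L]$ and $0\le k<K$, as $\bm g_1,\dots,\bm g_Q$ in order of nondecreasing $k$.
Label each by its row index $i$.
Let $\Gamma_a$ be the set of $\bm y$ for which $a$ is the first index maximizing $\ip{\bm g_a}{\bm y}$.
These sets are convex, are invariant under positive scaling, and cover $\R^L$.

To check (\ref{cert}), let $\bm x\ne\bm 0$ be $s$-sparse and supported in $[2L]$, with $\bm S\bm x\in\Gamma_a$.
Scale it so that $\|\bm x\|_\infty=\mu_x$.
The output for $\bm X^*=[\bm x,\bm 0,\dots,\bm 0]$ is nonzero.
The first nonzero iterate is supported in $[2L]$, so (\ref{fire}) gives $\ip{\bm g_a}{\bm S\bm x}>1$.
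Choose $t\in(0,1]$ with $t\ip{\bm g_a}{\bm S\bm x}>1$ and $t\ip{\bm g_{a'}}{\bm S\bm x}\le1$ for all $a'<a$.
This is possible because $a$ is the first maximizer.

Now run the network on $t\bm X^*$.
By induction, all layers before the layer of $\bm g_a$ output zero.
Indeed, rows in $[2L]$ vanish by (\ref{fire}), and the other rows vanish because there are no false positives.
In the layer of $\bm g_a$, row $i_a$ is then nonzero.
Hence $x_{i_a}\ne0$, which proves (\ref{cert}).

Theorem 2 gives $s\le C_0(\sqrt L+\log^3(2L)\log(4LK))$.
Since $\log^3(2L)\log(4L)=O(\sqrt L)$, for large $C$ this implies $s/2\le C_0\log^3(2L)\log K$.

For tied weights, define the sets $\Gamma_a$ from the $4L$ vectors $\pm\bm b_i$, $i\in[2L]$.
With $\bm x$ scaled as above, the first nonzero iterate has a nonzero row in $[2L]$.
Every row $i\in[2L]$ that maximizes $|\ip{\bm b_i}{\bm S\bm x}|$ is then nonzero too, whatever $\gamma_k$ and $\theta_k$ are.
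So (\ref{cert}) holds with $Q=4L$, and (\ref{cover}) contradicts $s\ge C\sqrt L$. \done

\subsection{Proof of Theorem 2}
We use four lemmas.
The first is a form of the scaling theorem of Barthe and Forster \cite{barthe,forster}, which we prove for completeness.

\textbf{Lemma 1}
Let $\bm S\in\R^{L\times2L}$.
There are $J\subseteq[2L]$ with $|J|\ge L/2$ and a positive diagonal matrix $\bm D$ such that, for each $i\in J$, the kernel of $\bm A=\bm S_J\bm D$ contains a vector $\bm h$ with $h_i=1$ and $\|\bm h\|_2^2\le3$.

\emph{Proof}:
Let $J$ be a smallest set minimizing $\rank\bm S_J-\frac23|J|$.
The minimum is at most $-L/3$, so $|J|\ge L/2$.
Put $r=\rank\bm S_J$.
Minimality and integrality give
\begin{equation}\label{rk}
r-\rank\bm S_{J\setminus I}\le\tfrac23|I|-\tfrac13,\qquad\emptyset\ne I\subseteq J .
\end{equation}
If $r=0$, take $\bm h=\bm e_i$.
Otherwise, let $\bm a_j\in\R^r$ be the coordinates of $\bm S_j$ in a basis of the range of $\bm S_J$.
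For $\bm t\in[0,\infty)^J$, put
\[
\Phi(\bm t)=\log\det\sum_{j\in J}e^{-t_j}\bm a_j\bm a_j^T+\frac23\sum_{j\in J}t_j .
\]
Choose a basis $\mathcal B\subseteq J$ greedily in order of increasing $t_j$, and let $I_\tau=\{j:t_j>\tau\}$.
Then $|\mathcal B\cap I_\tau|=r-\rank\bm S_{J\setminus I_\tau}$.
By the Cauchy--Binet formula, the log-determinant is at least $\Phi_0-\sum_{j\in\mathcal B}t_j$, with $\Phi_0$ independent of $\bm t$.
So (\ref{rk}) gives
\[
\Phi(\bm t)-\Phi_0\ge\int_0^\infty\!\big(\tfrac23|I_\tau|-|\mathcal B\cap I_\tau|\big)d\tau\ge\tfrac13\max_jt_j .
\]
Hence $\Phi$ has a minimizer $\bm t$.
Let $\bm D=\operatorname{Diag}(e^{-t_j/2})$, and let $\bm\Pi$ be the orthogonal projector onto the row space of $\bm A$.
At the minimizer, $0\le\partial_i\Phi=\frac23-\Pi_{ii}$.
The vector $\bm h=(\bm I-\bm\Pi)\bm e_i/(1-\Pi_{ii})$ lies in the kernel, with $h_i=1$ and $\|\bm h\|_2^2=1/(1-\Pi_{ii})\le3$. \done

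For the next three lemmas, fix $d\ge4$ and put $\rho=d^{-1/2}$ and $\lambda=\rho/(1-\rho)\in[\rho,2\rho]$.
Let $\nu$ be the probability measure with density
\begin{equation}
\lambda|t|^{-3}\quad\text{on}\quad\sqrt\rho\le|t|\le1 .
\end{equation}
This density is at most $2d^{1/4}$.
The mean is zero, and the variance is $\sigma^2=\lambda\log(1/\rho)\le\rho\log d$.
Fix a convex Borel set $\mathcal D\subseteq[-1,1]^d$ and $\ell\ge1$ with $\nu^{\otimes d}(\mathcal D)\ge e^{-\ell}$.

\textbf{Lemma 2}
For every $\bm v\in\R^d$ there are $\bm p\in\mathcal D$ and $\bm z\in\R^d$ with
\begin{align}
\|\bm z\|_0&\le5\ell+2\|\bm v\|_1+2\|\bm v\|_2^2/\rho,\label{cost}\\
\|\bm v+\bm p-\bm z\|_2^2&\le16\ell\sigma^2.\label{resid}
\end{align}

\emph{Proof}:
We first shift the mean of coordinate $j$ to $-v_j$ by cutting off a tail $A_j$.
Suppose $0\le v_j\le\sqrt\rho$.
The mean of $\nu$ conditioned on $(-\infty,a]$ is continuous in $a\in[\sqrt\rho,1]$.
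It is $0$ at $a=1$ and at most $-\sqrt\rho$ at $a=\sqrt\rho$.
Choose $a$ where it equals $-v_j$, and let $A_j=(a,\infty)$.
Then $\nu(A_j)\le1/2$, and $m_j:=\int_{A_j}t\,d\nu=\lambda(1/a-1)$ is at most $v_j$.
Therefore
\[
\nu(A_j)=\frac\lambda2(a^{-2}-1)=m_j+\frac{m_j^2}{2\lambda}\le|v_j|+\frac{v_j^2}\rho .
\]
For $-\sqrt\rho\le v_j<0$, use the reflected tail.
For $|v_j|>\sqrt\rho$, let $A_j=\R$.
The last bound on $\nu(A_j)$ holds in all cases.
Put $\Lambda=\|\bm v\|_1+\|\bm v\|_2^2/\rho$.

Draw $\bm x\sim\nu^{\otimes d}$ and let $T=\{j:x_j\in A_j\}$.
By independence $\mathbb Ee^{|T|}\le e^{2\Lambda}$, so $\PP(|T|>2\ell+2\Lambda)\le e^{-2\ell}$.
Hence
\[
\PP(\bm x\in\mathcal D,\ |T|\le2\ell+2\Lambda)\ge e^{-\ell}-e^{-2\ell}\ge e^{-2\ell}.
\]
We may thus fix values of $T$ and $\bm x_T$, with $|T|\le2\ell+2\Lambda$, given which $\mathcal D$ has probability at least $e^{-2\ell}$.
The other coordinates, which we call free, are independent.
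The law $\nu_j$ of a free coordinate is $\nu$ conditioned on the complement of $A_j$.
It has mean $-v_j$ and variance at most $2\sigma^2$.
Here and below, conditional probabilities of $\mathcal D$ are product measures of its sections.

Next we use a pinning argument, as in the extraction of spread families in \cite{alwz}.
If fixing one free coordinate to some value more than doubles the conditional probability of $\mathcal D$, fix it, and repeat.
This happens at most $2\ell/\log2\le3\ell$ times.
Let $F$ be the final set of free coordinates and $\pi$ the final product law conditioned on $\mathcal D$.
For $j\in F$, the $j$-th marginal of $\pi$ has a density $f_j\le2$ with respect to $\nu_j$.

The last step is an entropy estimate in the style of \cite{marton}.
Relative entropy with respect to a product measure is superadditive, so $\sum_{j\in F}\int f_j\log f_j\,d\nu_j\le2\ell$.
On $[0,2]$ we have $f\log f-f+1\ge(f-1)^2/4$, because the second derivative of the left side is at least $1/2$.
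Thus $\sum_{j\in F}\int(f_j-1)^2d\nu_j\le8\ell$.
Let $\bm p$ be the mean of $\pi$, which lies in $\mathcal D$ by convexity.
For $j\in F$,
\begin{align*}
(v_j+p_j)^2&=\Big(\int(t+v_j)(f_j(t)-1)\,d\nu_j(t)\Big)^2\\
&\le2\sigma^2\int(f_j-1)^2d\nu_j .
\end{align*}
Let $\bm z$ equal $\bm v+\bm p$ outside $F$ and zero on $F$.
Then (\ref{cost}) and (\ref{resid}) hold. \done

The bound (\ref{resid}) does not depend on $\bm v$, so iterating Lemma 2 will make the error very small.
The next lemma removes what is left.

\textbf{Lemma 3}
There are $\bm x_0\in\mathcal D$ and a matrix $\bm O$ with at most $\ell$ rows such that $\bm x_0+\bm t\in\mathcal D$ whenever $\bm O\bm t=\bm 0$ and $\|\bm t\|_2\le\delta:=1/(24d^2)$.

\emph{Proof}:
The set $\mathcal D$ has positive volume.
By John's theorem \cite{john}, there are $\bm x_0$ and an ellipsoid $\mathcal E$ centered at the origin with $\bm x_0+\mathcal E\subseteq\overline{\mathcal D}\subseteq\bm x_0+d\mathcal E$.
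Let the rows of $\bm O$ be the orthonormal directions of the semi-axes of length at most $2\delta$, and let $r$ be their number.
Every $\bm t$ in the statement is interior to $\mathcal E$, so $\bm x_0+\bm t\in\mathcal D$.

On $\mathcal D$ we have $\|\bm O(\bm x-\bm x_0)\|_\infty\le2d\delta$.
By the Cauchy--Binet formula, some $r\times r$ minor of $\bm O$ has absolute value at least $d^{-r/2}$.
Conditioning on the other $d-r$ coordinates and using the density bound gives
\[
e^{-\ell}\le\nu^{\otimes d}(\mathcal D)\le\big(4d\delta\cdot d^{1/2}\cdot2d^{1/4}\big)^r\le3^{-r}.
\]
Hence $r\le\ell$. \done

\textbf{Lemma 4}
For every $\bm u\in\R^d$ with $\|\bm u\|_2\le2$ there is $\bm p\in\mathcal D$ with
\[
\|\bm u+\bm p\|_0\le C_1\big(\sqrt d+\ell\log^3d\big).
\]

\emph{Proof}:
We may assume $\ell\le d$, since otherwise any $\bm p\in\mathcal D$ will do.
Take $\bm x_0$ and $\bm O$ from Lemma 3, and put
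\[
m=\lceil\log_2(192d^4)\rceil,\qquad\beta=\frac{1-1/d}{1-2^{-m}}\in[3/4,1].
\]
Let $\bm v_1=2(\bm u+\bm x_0/d)/\beta$, so that $\|\bm v_1\|_2\le8$.
For $k=1,\dots,m$, apply Lemma 2 to $\bm v_k$ to obtain $\bm p_k$ and $\bm z_k$, and set $\bm v_{k+1}=2(\bm v_k+\bm p_k-\bm z_k)$.
Then $\|\bm v_k\|_2^2\le64\ell\sigma^2$ for $k\ge2$.
Telescoping gives
\begin{equation}\label{tele}
\bm u+\frac{\bm x_0}d+\beta\sum_{k=1}^m2^{-k}\bm p_k=\beta\sum_{k=1}^m2^{-k}\bm z_k+\bm t,
\end{equation}
where $\bm t=\beta2^{-m-1}\bm v_{m+1}$.
Since $\sigma\le1$ and $\ell\le d$, we have $\|\bm t\|_1\le4d\,2^{-m}$.

Among the vectors $\bm t'$ of least $\ell_1$-norm with $\bm O\bm t'=\bm O\bm t$, take one with smallest support.
The columns of $\bm O$ on this support are independent, so $\|\bm t'\|_0\le\ell$.
Also $d\|\bm t-\bm t'\|_2\le2d\|\bm t\|_1\le\delta$.
By Lemma 3, $\bm p_0=\bm x_0-d(\bm t-\bm t')$ lies in $\mathcal D$.
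So does the convex combination $\bm p=\bm p_0/d+\beta\sum_{k=1}^m2^{-k}\bm p_k$.
By (\ref{tele}),
\[
\bm u+\bm p=\beta\sum_{k=1}^m2^{-k}\bm z_k+\bm t' .
\]
From (\ref{cost}), $\|\bm z_1\|_0\le5\ell+144\sqrt d$.
For $k\ge2$, (\ref{cost}) and $\sigma^2\le\rho\log d$ give
\[
\|\bm z_k\|_0\le5\ell+16\big(\sqrt d\,\ell\log d\big)^{1/2}+128\ell\log d .
\]
Sum these bounds, using $m(\sqrt d\,\ell\log d)^{1/2}\le\sqrt d+m^2\ell\log d$ and $m=O(\log d)$. \done

We now prove Theorem 2.
If $L\le9$, then $s\le L\le3\sqrt L$, so let $L\ge10$.
Apply Lemma 1 to the first $2L$ columns of $\bm S$, and put $d=|J|-1$.
Then $4\le d<2L$.

The convex sets $\{\bm x\in\R^J:\bm A\bm x\in\Gamma_a\}$ cover $\R^J$, and their boundaries have measure zero.
So the interior $\mathcal C$ of one of them has $\nu^{\otimes J}(\mathcal C)\ge1/Q$.
The set $\mathcal C$ is invariant under translation by $\ker\bm A$.
Let $i$ be its label if that label is in $J$, and any element of $J$ otherwise.
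We write coordinate $i$ last.
By Fubini's theorem, there is $\xi\in[-1,1]$ such that
\[
\mathcal D=\{\bm p\in[-1,1]^d:(\bm p,\xi)\in\mathcal C\}
\]
has $\nu^{\otimes d}(\mathcal D)\ge1/Q$.

Take $\bm h=(\bm h',1)$ from Lemma 1.
Apply Lemma 4 with $\bm u=-\xi\bm h'$ and $\ell=\max\{1,\log Q\}$.
The vector
\[
\bm x=(\bm p,\xi)-\xi\bm h=(\bm u+\bm p,0)
\]
lies in $\mathcal C$ and vanishes at $i$.
If $\bm x=\bm 0$, replace it by a small nonzero multiple of $\bm e_j$ with $j\in J\setminus\{i\}$, which is possible because $\mathcal C$ is open.
Extend $\bm D\bm x$ by zeros to $\R^N$.
This vector is nonzero, its image under $\bm S$ lies in the chosen $\Gamma_a$, and it vanishes at $i_a$.
By (\ref{cert}) it is not $s$-sparse.
Thus $s<C_1(\sqrt d+\ell\log^3d)$, which implies (\ref{cover}) because $\log^3d=O(\sqrt d)$. \done

\subsection{Proof of Theorem 3}
We use two classical facts.
A family $\mathcal A\subseteq\{\pm1\}^V$ \emph{shatters} $R\subseteq V$ if its restrictions to $R$ include all sign patterns.
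Pajor's lemma \cite{pajor} states that $\mathcal A$ shatters at least $|\mathcal A|$ sets.
The contraction principle \cite[Theorem 4.4]{lt} states that, for vectors $\bm v_j$ in a normed space, independent uniform signs $\varepsilon_j$, numbers $|a_j|\le1$ and $t>0$,
\[
\PP\Big(\Big\|\sum_ja_j\varepsilon_j\bm v_j\Big\|>t\Big)\le2\,\PP\Big(\Big\|\sum_j\varepsilon_j\bm v_j\Big\|>t\Big).
\]

By scaling, let $\mu_x=1$.
List all $2NK$ vectors $\pm\bm b_i^k/\theta_i^k$ as $\bm g_a$, in order of nondecreasing $k$.
Some iterate is nonzero if and only if $\max_a|\ip{\bm g_a}{\bm S\bm x}|>1$.
By the contraction principle, it suffices to prove (\ref{silent}) with $4$ in place of $8$ when all magnitudes equal $1$.
Let $U$ be the random support.

Let $\mathcal C_a$ be the set of $\bm x\in\R^N$ for which $a$ is the first index with $\ip{\bm g_a}{\bm S\bm x}>1$.
Suppose it is nonempty, and let $i$ be the row index of $\bm g_a$.
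The set $\mathcal C_a$ is convex and invariant under $\ker\bm S$.
Since there are no false positives, it misses the cube $[-1,1]^T\times\{\bm 0\}$ whenever $|T|\le s$ and $i\notin T$.
For each such $T$, fix a separating vector $\bm w^{(T)}\ne\bm 0$, so that
\begin{equation}\label{sep}
\ip{\bm w^{(T)}}{\bm x}\ge\sum_{j\in T}|w^{(T)}_j|\quad\text{for all }\bm x\in\mathcal C_a .
\end{equation}
The invariance forces $\bm w^{(T)}$ to lie in the row space of $\bm S$.
Let $H_T$ be the set of $j$ with $|w_j^{(T)}|\ge\|\bm w^{(T)}\|_\infty/(\kappa\sqrt L)$.
Then $|H_T|\ge N/\kappa$.

Condition on $U\ni i$ and on $x_i$.
Let $\mathcal A$ be the set of sign patterns on $V=U\setminus\{i\}$ for which $\bm x\in\mathcal C_a$.
Suppose that $\mathcal A$ shatters $R$, and put $T=V\setminus R$.
Apply (\ref{sep}) to a pattern whose signs on $R$ are opposite to those of $\bm w^{(T)}$.
This gives $\sum_{j\in R}|w_j^{(T)}|\le|w_i^{(T)}|$, and hence $|R\cap H_T|\le\kappa\sqrt L$.
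By Pajor's lemma,
\begin{equation}\label{paj}
\PP(\bm x\in\mathcal C_a\mid i\in U)\le\PP\big(|R\cap H_T|\le\kappa\sqrt L\big),
\end{equation}
where $V$ is a uniform $(s-1)$-subset of $[N]\setminus\{i\}$, $R$ is a uniform subset of $V$, and $T=V\setminus R$.

By Hoeffding's inequality, $\PP(|R|<s/4)\le e^{-s/16}$.
Given $T$, the set $R$ is a uniform subset of $[N]\setminus(T\cup\{i\})$ of fixed size.
At least a fraction $1/(2\kappa)$ of this ground set lies in $H_T$.
If $|R|\ge s/4$, then $\kappa\sqrt L\le|R|/(4\kappa)$.
Hoeffding's inequality for sampling without replacement \cite{hoeffding} then bounds the conditional probability by $e^{-2|R|/(4\kappa)^2}\le e^{-s/(32\kappa^2)}$.
So (\ref{paj}) is at most $2e^{-s/(32\kappa^2)}$.
The event $\bm x\in\mathcal C_a$ requires $i\in U$, which has probability $s/N$.
Summing over the $2NK$ indices proves (\ref{silent}).

For the last claim we use \cite[Theorem 1.1]{rv}.
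For an $n\times L$ matrix with such entries and $n\ge L$, the least singular value is at most $t(\sqrt n-\sqrt{L-1})$ with probability at most $(Ct)^{n-L+1}+e^{-cn}$.
For $3N/4\le n\le N$, it therefore exceeds $c_1\sqrt N$ except with probability $2e^{-c_1N}$.
Take a union bound over all ways of deleting at most $c_2N$ columns of $\bm S$, with $c_2$ small.
Except with probability $2e^{-cN}$, every $\bm b\ne\bm 0$ then has more than $c_2N$ indices with $|\ip{\bm b}{\bm S_j}|\ge c_1\|\bm b\|_2$, since otherwise we could delete them.
Except with probability $Ne^{-L/2}$, all columns have norm at most $2\sqrt L$, so $\|\bm S^T\bm b\|_\infty\le2\sqrt L\|\bm b\|_2$.
Take $\kappa=\max\{2/c_1,1/c_2\}$. \done

\subsection{Proof of Theorem 4}
We always take $\eta_k=1/(4\theta_k)$ and write $P_\theta$ for the activation.
It is odd and nondecreasing, equals the identity for $|u|\ge2\theta$, and satisfies $|P_\theta(u)-u|\le\theta$.
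Moreover, $P_\theta(u)$ minimizes $\frac12(t-u)^2+\psi_\theta(t)$, where $\psi_\theta(t)=\theta|t|-t^2/4$ for $|t|\le2\theta$ and $\psi_\theta(t)=\theta^2$ otherwise.

The columns are processed separately, so consider one column $\bm y=\bm S\bm x^*+\bm z$, with $U=\supp\bm x^*$ and $\|\bm z\|_2\le\epsilon$.
A layer maps $\bm x$ to $P_\theta(\bm x+\bm B\bm r)$, where $\bm r=\bm y-\bm S\bm x$.

\emph{Construction.}
Put $\gamma=\alpha^2/(100s^2)$.
Choose a set $\mathcal V$ of $s$-sparse vectors with $\|\bm S\bm v\|_2=1$, such that every unit vector in the span of $s$ columns is within $\gamma$ of some $\bm S\bm v$.
The volume bound for nets allows $V:=|\mathcal V|\le\binom Ns(3/\gamma)^s$.
For $\bm v\in\mathcal V$ we have $\sum_iv_i\ip{\bm S_i}{\bm S\bm v}=1$, so some term is at least $1/s$.
Since $|v_i|\le1/\alpha$ and $|\ip{\bm S_i}{\bm S\bm v}|\le1$, its index $i=i(\bm v)$ satisfies
\begin{equation}\label{label}
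|v_i|\ge1/s,\qquad|\ip{\bm S_i}{\bm S\bm v}|\ge\alpha/s .
\end{equation}
Let $\varsigma=\varsigma(\bm v)$ be the sign of $\ip{\bm S_i}{\bm S\bm v}$.
Set
\[
h=\frac\gamma{11sV},\quad\tau_1=\frac{\gamma^2h}{112sV},\quad n=\Big\lceil\frac{8h}{\gamma\tau_1}\Big\rceil,\quad\tau_2=\frac hn .
\]
At a scale $R>0$ we use two kinds of layers.
A \emph{gradient layer} has $\bm B=\tau_2\bm S^T$ and $\theta=2\tau_2R$.
The \emph{probe} for $\bm v$ has $\bm B=\varsigma\tau_1\bm e_i(\bm S\bm v)^T$ and $\theta=(1-7\gamma)\tau_1R$.
A \emph{run} consists of $n$ gradient layers.
A \emph{sweep} consists of one run and then, for each $\bm v\in\mathcal V$, its probe followed by a run.
It has $K_1=(V+1)n+V$ layers.

Put $q=\gamma^2h/8$.
We claim the following for $R\ge\epsilon/\gamma$.
If a sweep starts with $\supp\bm x\subseteq U$ and $\|\bm r\|_2\le R$, then all its iterates have $\supp\bm x\subseteq U$ and $\|\bm r\|_2\le2R$, and it ends with $\|\bm r\|_2\le(1-q)R$.
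By scaling, assume $R=1$ and $\epsilon\le\gamma$.
Let $\bm r^0$ be the initial residual.

\emph{No false positives.}
We show by induction over the layers that
\begin{equation}\label{inv}
\supp\bm x\subseteq U,\qquad\|\bm r-\bm r^0\|_2\le\gamma .
\end{equation}
A gradient layer creates no new nonzero entry, because $|\ip{\bm S_j}{\bm r}|\le2$.
A probe can create one only at $i$, and only if $|\ip{\bm S\bm v}{\bm r}|>1-7\gamma$.
In that case, for one choice of sign,
\[
\|\bm r\mp\bm S\bm v\|_2^2\le(1+\gamma)^2+1-2(1-7\gamma)\le17\gamma .
\]
The vector $\bm x^*-\bm x\mp\bm v$ is $2s$-sparse, so its norm is at most $(\sqrt{17\gamma}+\gamma)/\alpha\le1/(2s)$.
By (\ref{label}), $x_i^*-x_i\ne0$, and hence $i\in U$.

It follows that a gradient layer moves $\bm r$ by at most $4s\tau_2$, and a probe by at most $3s\tau_1$.
The total over a sweep is at most $4s(V+1)h+3sV\tau_1\le11sVh=\gamma$.
This proves (\ref{inv}).

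\emph{Contraction.}
If $\|\bm r^0\|_2\le1-2\gamma$, the claim follows from (\ref{inv}), since $q\le\gamma$.
Otherwise, $\bm r^0-\bm z$ lies in the span of $s$ columns and has norm in $[1-3\gamma,1+\gamma]$.
So some $\bm v\in\mathcal V$ has $\|\bm r^0-\bm S\bm v\|_2\le5\gamma$.
By symmetry, let $\varsigma(\bm v)=1$, and put $i=i(\bm v)$.
By (\ref{label}) and (\ref{inv}), throughout the sweep
\begin{equation}
\ip{\bm S\bm v}{\bm r}\ge1-6\gamma,\qquad\ip{\bm S_i}{\bm r}\ge\alpha/s-6\gamma\ge\gamma .
\end{equation}

Call a run \emph{good} if each of its layers increases $x_i$ by at least $\gamma\tau_2$.
Consider the run just before the probe for $\bm v$.
If the $i$-th input to the activation stays below $-4\tau_2$, then the activation acts as the identity there, and the run is good.
Otherwise, by monotonicity, $x_i\ge-4\tau_2$ holds from some layer until the end of the run.
After the probe,
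\[
x_i\ge-4\tau_2+(1-6\gamma)\tau_1-(1-7\gamma)\tau_1\ge4\tau_2 .
\]
The activation then acts as the identity on this entry during the next run, which is therefore good.

Let $E=\frac12\|\bm r\|_2^2$ and $\Psi(\bm x)=\sum_j\psi_{2\tau_2}(x_j)\in[0,4s\tau_2^2]$.
Suppose that a gradient layer maps $\bm x$ to $\bm x+\bm\Delta$.
The minimizing property of $P_\theta$ gives
\[
\tfrac12\|\bm\Delta\|_2^2-\tau_2\ip{\bm r}{\bm S\bm\Delta}+\Psi(\bm x+\bm\Delta)\le\Psi(\bm x).
\]
Since $\|\bm S\bm\Delta\|_2^2\le s\|\bm\Delta\|_2^2$ and $\tau_2\le1/(2s)$, the quantity $E+\Psi/\tau_2$ decreases by at least $\|\bm\Delta\|_2^2/(4\tau_2)$.
Thus the change in $E$ is at most $4s\tau_2$ over any run, and at most $4s\tau_2-\gamma^2h/4$ over a good run.
Over a probe it is at most $6s\tau_1$.
Over the sweep it is at most
\[
4s(V+1)\tau_2+6sV\tau_1-\tfrac14\gamma^2h\le14sV\tau_1-\tfrac14\gamma^2h=-q .
\]
The final residual satisfies $\|\bm r\|_2^2\le1-2q$, which proves the claim.

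\emph{Convergence.}
Let $R_0=s\mu_x+\epsilon/\gamma\ge\|\bm y\|_2$.
Perform sweep $j=0,1,\dots$ at scale $R_j=\max\{(1-q)^jR_0,\epsilon/\gamma\}$.
By the claim, no layer has a false positive.
With $j=\lfloor k/K_1\rfloor$ and $K_0=K_1/q$,
\[
\alpha\|\bm x^k-\bm x^*\|_2\le2R_j+\epsilon\le6s\mu_xe^{-k/K_0}+3\epsilon/\gamma .
\]
Combining the $M$ columns gives (\ref{rate}).
Finally, $K_0$ is bounded by a fixed polynomial in $s$, $V$ and $1/\gamma$, so $K_0\le(2N/\alpha)^{Cs}$. \done

\begin{thebibliography}{99}
\bibitem{liu2018} L. Liu, E. G. Larsson, W. Yu, P. Popovski, C. Stefanovi\'c, and E. de Carvalho, ``Sparse signal processing for grant-free massive connectivity: A future paradigm for random access protocols in the Internet of Things,'' \emph{IEEE Signal Process. Mag.}, vol. 35, no. 5, 2018.
\bibitem{gregor} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
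\bibitem{chen2018} X. Chen, J. Liu, Z. Wang, and W. Yin, ``Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{alista} J. Liu, X. Chen, Z. Wang, and W. Yin, ``ALISTA: Analytic weights are as good as learned weights in LISTA,'' in \emph{Proc. ICLR}, 2019.
\bibitem{yang} C. Yang, Y. Gu, B. Chen, H. Ma, and H. C. So, ``Learning proximal operator methods for nonconvex sparse recovery with theoretical guarantee,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{shi} Y. Shi, H. Choi, Y. Shi, and Y. Zhou, ``Algorithm unrolling for massive access via deep neural networks with theoretical guarantee,'' \emph{IEEE Trans. Wireless Commun.}, vol. 21, no. 2, 2022.
\bibitem{zou} Y. Zou, Y. Zhou, Y. Shi, and X. Chen, ``Learning proximal operator methods for massive connectivity in IoT networks,'' in \emph{Proc. IEEE GLOBECOM}, 2021, arXiv:2112.02830.
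\bibitem{zou2} Y. Zou, Y. Zhou, X. Chen, and Y. C. Eldar, ``Proximal gradient-based unfolding for massive random access in IoT networks,'' arXiv:2212.01839, 2022.
\bibitem{rauhut} H. Rauhut, ``On the impossibility of uniform sparse reconstruction using greedy methods,'' \emph{Sampl. Theory Signal Image Process.}, vol. 7, no. 2, pp. 197--215, 2008.
\bibitem{davenport} M. A. Davenport and M. B. Wakin, ``Analysis of orthogonal matching pursuit using the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{nelson} J. Nelson, H. L. Nguyen, and D. P. Woodruff, ``On deterministic sketching and streaming for sparse recovery and norm estimation,'' \emph{Linear Algebra Appl.}, vol. 441, 2014.
\bibitem{ldl} A. Chattopadhyay, M. Mahajan, N. Mande, and N. Saurabh, ``Lower bounds for linear decision lists,'' arXiv:1901.05911, 2019.
\bibitem{devore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.
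\bibitem{zhang} L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou, ``A simple homotopy algorithm for compressive sensing,'' in \emph{Proc. AISTATS}, 2015.
\bibitem{foucart} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{barthe} F. Barthe, ``On a reverse form of the Brascamp--Lieb inequality,'' \emph{Invent. Math.}, vol. 134, 1998.
\bibitem{forster} J. Forster, ``A linear lower bound on the unbounded error probabilistic communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 65, no. 4, 2002.
\bibitem{alwz} R. Alweiss, S. Lovett, K. Wu, and J. Zhang, ``Improved bounds for the sunflower lemma,'' \emph{Ann. of Math.}, vol. 194, no. 3, 2021.
\bibitem{marton} K. Marton, ``A measure concentration inequality for contracting Markov chains,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{john} F. John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948.
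\bibitem{pajor} A. Pajor, \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{rv} M. Rudelson and R. Vershynin, ``Smallest singular value of a random rectangular matrix,'' \emph{Comm. Pure Appl. Math.}, vol. 62, no. 12, 2009.
\end{thebibliography}

\end{document}
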